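\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Feedback Integrators beyond the Stability Threshold: Self-Stabilization and Projected Limit Dynamics under Euler Discretization with Random Round-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback integrator keeps a numerical trajectory near a target set, defined by constraints and first integrals, by subtracting the gradient of a Lyapunov function $V$ from the vector field. Under Euler discretization, the existing guarantees for a fixed scaled gain $\beta$ require $\beta\|\nabla^2V\|<2$ on the whole target set. We determine what the method computes when this condition fails on part of that set. We assume that $V$ is smooth and Morse--Bott, and that the stable part $K$ of the target set, where $\beta\|\nabla^2V\|\le2$, is compact and contains the initial point. Round-off is modeled by independent, nondegenerate random perturbations of size $\sigma\le h^2$, where the step size $h$ tends to zero and $h\log(1/\sigma)\to0$. For almost every gain, we first prove that the instability quenches itself. On bounded time intervals, with probability tending to one, the iterates stay within $O(\sqrt{h\log(1/\sigma)})$ of $K$. We then prove that they converge to the flow of the vector field projected onto the tangent cone of $K$. The constraints and first integrals are therefore preserved in the limit, while the trajectory is wrong whenever the exact solution leaves $K$. Any number of Hessian eigenvalues may reach the threshold simultaneously. For perturbed gradient descent with a slow drift along a manifold of minimizers, the same theorem proves the central-flow description of the edge of stability. An example shows that neither the order of the distance bound nor the condition $h\log(1/\sigma)\to0$ can be improved.
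\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f$ be a $C^1$ vector field on an open set $U\subset\R^n$, and consider the initial value problem
\begin{equation}\label{eq:ode}
	\dot x=f(x),\qquad x(0)=x_0.
\end{equation}
In mechanics, the solution is usually confined to a set $\Lambda\subset U$ determined by a manifold constraint and by the values of several first integrals. General-purpose integrators drift away from $\Lambda$, and much of geometric numerical integration is concerned with preventing this~\cite{HLW}.

One remedy, going back to Baumgarte~\cite{Baumgarte} and analyzed by Ascher, Chin and Reich~\cite{ACR}, is to add a term that makes $\Lambda$ attracting. The \emph{feedback integrators} of Chang, Jim\'enez and Perlmutter~\cite{CJP} do so by choosing a function $V\ge0$ with $V^{-1}(0)=\Lambda$ and integrating $\dot x=f(x)-\alpha\nabla V(x)$. With Euler's method, step size $h$ and scaled gain $\beta=h\alpha$, the computed sequence is
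\begin{equation}\label{eq:scheme}
	x_{k+1}=x_k+hf(x_k)-\beta\nabla V(x_k)+\xi_k,
\end{equation}
where $\xi_k$ is the round-off committed in step $k$. Bae and Chang obtained the following guarantee in exact arithmetic.

\begin{theorem}[Theorem 3(i),~\cite{BC}]\label{thm:BC}
	Let $V$ be analytic with $\langle\nabla V,f\rangle=0$, and let $V^{-1}([0,\varepsilon_0])$ be compact and free of critical points outside $\Lambda$. Fix $\varepsilon\in(0,\varepsilon_0)$, and let $L$ be the maximum of $\|\nabla^2V\|$ on $V^{-1}([0,\varepsilon])$. If $0<\beta<2/L$ and $\xi_k\equiv0$, then $V^{-1}([0,\varepsilon])$ is positively invariant under~\eqref{eq:scheme} for all sufficiently small $h$.
\end{theorem}

Two questions remain. The first is what happens above the threshold. The constant $L$ must be estimated in practice, and the Hessian can vary greatly along a trajectory; in the Kepler experiment of~\cite{BC}, its norm changes by a factor of about $17$. A gain that is safe at the initial point can thus become unsafe later. One expects the computation to diverge at that moment, which would at least reveal the mistake. The second question, raised in~\cite{BC}, is how round-off affects the method. We shall see that the two are linked, since above the threshold the size of the round-off affects which trajectory is computed.

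We work in the following setting. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm.

\begin{assumption}[Standing hypotheses]\label{as:main}
	The field $f$ is $C^1$, the function $V:U\to[0,\infty)$ is $C^\infty$, and the following hold.
	\begin{enumerate}[label=(A\arabic*),leftmargin=*]
		\item\label{A1} The set $\Lambda=V^{-1}(0)$ is an embedded submanifold, and $\ker\nabla^2V(y)=T_y\Lambda$ for all $y\in\Lambda$.
		\item\label{A2} The \emph{stable set}
		\begin{equation}
			K\coloneqq\{y\in\Lambda:\beta\|\nabla^2V(y)\|\le2\}
		\end{equation}
		is nonempty and compact.
		\item\label{A3} The vectors $\xi_k$ are independent, satisfy $|\xi_k|\le\sigma$, and have densities bounded by $M\sigma^{-n}$. Here $M$ is fixed, $0<h\le1/2$, and $0<\sigma\le h^2$.
	\end{enumerate}
\end{assumption}

The Morse--Bott condition~\ref{A1} holds for the usual choice $V=\frac12|g|^2$ when $Dg$ has constant rank near $\Lambda$~\cite[Proposition~6]{BC}. Compactness in~\ref{A2} is automatic when $\Lambda$ is compact. Condition~\ref{A3} is a version of the classical statistical model of round-off~\cite{Henrici}, and includes the uniform distribution on a small cube or ball.

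In this paper, we analyze~\eqref{eq:scheme} in two stages, for almost every gain and for $x_0\in K$. First, we show that the iteration stabilizes itself. When the trajectory leaves $K$, an oscillation grows across $\Lambda$ and pushes the trajectory back \emph{along} $\Lambda$. On bounded time intervals, $V(x_k)=O(h\log(1/\sigma))$ with high probability, provided this quantity is small (Theorem~\ref{thm:confine}). Second, we identify the limit as $h\to0$ and $h\log(1/\sigma)\to0$. It is the projected dynamical system
\begin{equation}\label{eq:pds}
	\dot z=\operatorname{proj}_{T_K(z)}f(z),\qquad z(0)=x_0,
\end{equation}
where $T_K(z)$ is the tangent cone of $K$ (Theorem~\ref{thm:limit}). Thus an excessive gain can produce a computation that converges under step refinement, preserves every prescribed invariant in the limit, and solves the wrong equation. If $\Lambda$ is a periodic orbit that leaves $K$, the limiting trajectory comes to a permanent stop. The maximum of $V(x_k)$ still tends to zero, but its sum over the steps does not (Corollary~\ref{cor:gain}).

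The closest earlier work concerns gradient descent, of which~\eqref{eq:scheme} is a perturbation. Cohen et al.~\cite{Cohen21} observed that in neural network training the largest Hessian eigenvalue hovers near its critical value, a regime they called the \emph{edge of stability}. Damian, Nichani and Lee~\cite{DNL} identified the cubic restoring mechanism and the resulting constrained dynamics. Their theorem needs neither noise nor a manifold of minimizers, but it assumes a single unstable eigenvalue and further quantitative conditions along the trajectory. Near a manifold of minimizers, Arora, Li and Panigrahi~\cite{ALP} derived a limiting flow for normalized gradient descent with a simple top eigenvalue, and MacDonald et al.~\cite{MacDonald} treated large constant steps in codimension one. For several unstable eigenvalues, Cohen et al.~\cite{Central} proposed the \emph{central flow}, in which the covariance of the oscillation solves a semidefinite complementarity problem. Their derivation uses informal time averaging and is supported by experiments; see~\cite{Rod} for another continuous-time model.

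The form of our limit equation is therefore due to~\cite{DNL,Central}. The contribution here is the convergence theorem, which to our knowledge is the first to allow arbitrary multiplicities and eigenvalue crossings. Its proof avoids describing the fast oscillation. It rests on an inequality, valid for every gain, showing that a gradient step almost decreases a modified distance to every point of $K$ (Lemma~\ref{lem:fejer}).

\begin{remark}
	Theorems~\ref{thm:confine} and~\ref{thm:limit} require neither $\langle\nabla V,f\rangle=0$ nor that $f$ be tangent to $\Lambda$. This permits the application to gradient descent in Section~\ref{subsec:gd}.
\end{remark}

\section{Main Results}\label{sec:main}
The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $f$, $V$, $\beta$ and $M$. We put
\begin{equation}
	H(y)\coloneqq\beta\nabla^2V(y),\quad B(y)\coloneqq2I-H(y),\quad Q(y)\coloneqq\beta D^3V(y),\quad s(y)\coloneqq\|H(y)\|-2.
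\end{equation}
For $y\in\Lambda$, the smallest eigenvalue of $B(y)$ is $-s(y)$, so that
\[
	K=\{y\in\Lambda:s(y)\le0\}=\{y\in\Lambda:B(y)\succeq0\}.
\]
We write $Q[v,v]$ for the vector representing the linear form $Q[v,v,\cdot]$. For a symmetric matrix $\Sigma=\sum_ia_iv_iv_i^\top$, we set $Q[\Sigma]\coloneqq\sum_ia_iQ[v_i,v_i]$. Finally, $P(y)$ is the orthogonal projector onto $T_y\Lambda$, $F(y)\coloneqq P(y)f(y)$, and $\pi$ is the nearest-point projection onto $\Lambda$, which is smooth near $K$.

\subsection{Regular Gains}\label{subsec:regular}
An oscillation can stabilize itself only if moving along $\Lambda$ can reduce the Hessian. The following definition expresses this.

\begin{definition}\label{def:regular}
	The gain $\beta$ is \emph{regular} if, for every $z\in K$, the conditions
	\begin{equation}\label{eq:regular}
		\Sigma\succeq0,\qquad B(z)\Sigma=0,\qquad P(z)Q(z)[\Sigma]=0
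	\end{equation}
	imply $\Sigma=0$.
\end{definition}

\begin{proposition}\label{prop:sard}
	Under~\ref{A1}, almost every $\beta>0$ is regular. If $V$ is analytic and $\Lambda$ is compact, all but finitely many gains are regular.
\end{proposition}
\begin{proof}
	Consider $G(y,X)=\tr(X^\top\nabla^2V(y)X)$ on the product of $\Lambda$ and the Frobenius unit sphere in $\R^{n\times n}$. Suppose that~\eqref{eq:regular} holds with $\tr\Sigma=1$, and let $X=\Sigma^{1/2}$. Then $\nabla^2V(z)X=(2/\beta)X$, so the derivative of $G$ along the sphere vanishes at $(z,X)$. The derivative along $\Lambda$ vanishes by the last condition in~\eqref{eq:regular}. Hence $2/\beta$ is a critical value of $G$, and Sard's theorem gives the first claim.

	If $V$ is analytic, then so is $\Lambda$, because it is locally defined by components of $\nabla V$ with independent differentials. By the {\L}ojasiewicz gradient inequality, an analytic function is locally constant on its critical set. On a compact manifold it therefore has finitely many critical values.
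\end{proof}

For the rest of Section~\ref{sec:main}, Assumption~\ref{as:main} holds and $\beta$ is regular. We write $a_+=\max\{a,0\}$.

\begin{lemma}\label{lem:inward}
	There exist $c_0,t_0\in(0,1]$ with the following property. If $y\in\Lambda$, $\dist(y,K)\le t_0$ and $0\le t\le t_0$, then some $y'\in\Lambda$ satisfies
	\begin{equation}\label{eq:inward}
		|y'-y|\le t,\qquad s(y')\le s(y)_+-c_0t.
	\end{equation}
	In particular, for all $y\in\Lambda$ sufficiently close to $K$,
	\begin{equation}\label{eq:errorbound}
		\dist(y,K)\le s(y)_+/c_0.
	\end{equation}
\end{lemma}
\begin{proof}
	Fix $z\in K$. The convex cone $\{aB(z)+DB(z)[d]:a\ge0,\ d\in T_z\Lambda\}$ contains a positive definite matrix. Otherwise, separating it from the open cone of positive definite matrices gives a nonzero $\Sigma\succeq0$ with $\tr(\Sigma B(z))\le0$ and $\langle Q(z)[\Sigma],d\rangle=0$ for all $d\in T_z\Lambda$. Since $B(z)\succeq0$, this implies~\eqref{eq:regular} and contradicts regularity.

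	Choose such $a$ and $d$, scaled so that $|d|\le1/2$, and put $d_y=P(y)d$. For $y\in\Lambda$ near $z$, we have $aB(y)+DB(y)[d_y]\succeq2cI$. For small $t$, the point $y'=\pi(y+td_y)=y+td_y+O(t^2)$ satisfies $|y'-y|\le t$ and
	\[
		B(y')=(1-at)B(y)+t\bigl(aB(y)+DB(y)[d_y]\bigr)+O(t^2)\succeq\bigl(ct-s(y)_+\bigr)I.
	\]
	A finite cover of $K$ gives~\eqref{eq:inward} with uniform constants. Taking $t=s(y)_+/c_0$ gives~\eqref{eq:errorbound}.
\end{proof}

\subsection{Preservation of First Integrals beyond the Threshold}\label{subsec:confine}
Let $\Phi(x)\coloneqq x-\beta\nabla V(x)$ be the gradient part of the step. It fixes every point of $\Lambda$. Choose a compact neighborhood $\mathcal N$ of $K$ so small that $\mathcal N$ and $\Phi(\mathcal N)$ lie well inside a thin tubular neighborhood of $\Lambda$, and let $\Lambda_0\coloneqq\pi(\mathcal N)$. For $x\in\mathcal N$, we write
\[
	x=y+u,\qquad y=\pi(x),\qquad u\perp T_y\Lambda,
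\]
and similarly $\Phi(x)=\bar y+\bar u$ and $x_k=y_k+u_k$. By~\ref{A1}, $c|u|^2\le V(x)\le C|u|^2$. Coefficients written without an argument are evaluated at $y$.

Taylor's theorem gives $\Phi(x)=y+\hat u-\frac12PQ[u,u]+O(|u|^3)$, where the vector
\[
	\hat u=(B-I)u-\tfrac12(I-P)Q[u,u]
\]
is normal to $\Lambda$ at $y$. Since $\pi(y+\hat u)=y$ and $D\pi(y+\hat u)=P+O(|u|)$, we obtain
\begin{equation}\label{eq:expand}
	\bar y=y-\tfrac12PQ[u,u]+O(|u|^3),\qquad\bar u=\hat u+O(|u|^3).
\end{equation}
Now add $hf(x_k)+\xi_k$ and use $(B-I)^2=I-HB$. For $x_k\in\mathcal N$ and small $h$, this gives
\begin{align}
	y_{k+1}&=y_k+hF(y_k)-\tfrac12P(y_k)Q(y_k)[u_k,u_k]+O(e_k),\label{eq:yrec}\\
	|u_{k+1}|^2&=|u_k|^2-\langle u_k,H(y_k)B(y_k)u_k\rangle+O(e_k),\label{eq:urec}
\end{align}
where $e_k\coloneqq|u_k|^3+h|u_k|+h^2$. We also have $(I-P(y))(z-y)=O(|z-y|^2)$ for $y,z\in\Lambda_0$. Hence, for every $v\in\R^n$,
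\begin{equation}\label{eq:secant}
	\langle P(y)Q(y)[v,v],z-y\rangle=\langle v,(B(y)-B(z))v\rangle+O(|v|^2|z-y|^2).
\end{equation}
For nearby points this is Taylor's theorem, and for distant points it follows from compactness.

For $z\in K$, define the modified squared distance
\begin{equation}\label{eq:W}
	W(x,z)\coloneqq2|y-z|^2+|u|^2+\tfrac12Q(y)[u,u,u].
\end{equation}
Its quadratic part generalizes the conserved quantity of the two-variable model in~\cite{DNL} when that model has no drift. In the thin tubular neighborhood,
\[
	c|x-z|^2\le W(x,z)\le C|x-z|^2,\qquad|\nabla_xW(x,z)|\le C|x-z|.
\]
Thus $W^{1/2}$ is locally Lipschitz in $x$, with a uniform constant. The next lemma does not require the gradient step to be linearly stable at $y$.

\begin{lemma}\label{lem:fejer}
	For all $x\in\mathcal N$ and $z\in K$,
	\begin{equation}\label{eq:fejer}
		W(\Phi(x),z)\le W(x,z)+\bigl(c\,s(z)+C|x-z|^2\bigr)|u|^2.
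	\end{equation}
\end{lemma}
\begin{proof}
	Put $d=|x-z|$, so that $|u|\le d$ and $|y-z|\le2d$. By~\eqref{eq:expand} and~\eqref{eq:secant}, the three terms of $W$ change by
	\begin{align*}
		2|\bar y-z|^2-2|y-z|^2&=2\langle u,(B-B(z))u\rangle+O(|u|^2d^2),\\
		|\bar u|^2-|u|^2&=|Bu|^2-2\langle u,Bu\rangle+Q[u,u,u]+O(|u|^2|Bu|+|u|^4),\\
		\tfrac12Q(\bar y)[\bar u,\bar u,\bar u]-\tfrac12Q[u,u,u]&=-Q[u,u,u]+O(|u|^2|Bu|+|u|^4).
	\end{align*}
	The second line uses that $(B-I)u$ is normal, and the third uses $\bar u=-u+Bu+O(|u|^2)$. On adding these lines, both the cubic terms and the terms $\langle u,Bu\rangle$ cancel. With $b\coloneqq\langle u,B(z)u\rangle\ge0$, we are left with
	\begin{equation}\label{eq:fejer1}
		W(\Phi(x),z)-W(x,z)=|Bu|^2-2b+O(|u|^2|Bu|+|u|^2d^2).
	\end{equation}

	Let $\mu\in(0,1]$ be a lower bound for the nonzero eigenvalues of $H$ on $K$. The matrix $B(z)$ equals $2I$ on $T_z\Lambda$ and has spectrum in $[0,2-\mu]$ on the normal space. Therefore
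	\[
		|B(z)u|^2\le(2-\mu)b+4|P(z)u|^2.
	\]
	Since $P(y)u=0$, both $|P(z)u|$ and $|(B-B(z))u|$ are at most $C|u|d$. Hence $|Bu|\le\sqrt{(2-\mu)b}+C|u|d$. The right-hand side of~\eqref{eq:fejer1} is then at most
	\[
		-\mu b+C\sqrt b\,|u|d+C|u|^2d^2\le-\tfrac\mu2b+C|u|^2d^2.
	\]
	Finally, $b\ge-s(z)|u|^2$.
\end{proof}

We apply this inequality at a point $z$ lying strictly inside $K$. Testing against an interior point is a classical way to bound the reaction term of a reflected process~\cite{Tanaka}. Here it bounds the total amount of oscillation, for every realization of the round-off.

\begin{lemma}\label{lem:action}
	There exist $r_0,C_1>0$ such that, if $h\le r\le r_0$ and $\dist(x_j,K)\le r$, then
	\begin{equation}
		\max_{j\le k\le j+r/h}\dist(x_k,K)\le C_1r,\qquad\sum_{j\le k\le j+r/h}|u_k|^2\le C_1r.
	\end{equation}
\end{lemma}
\begin{proof}
	Lemma~\ref{lem:inward}, applied at a point of $K$ nearest to $x_j$, gives $z\in K$ with $|x_j-z|\le2r$ and $s(z)\le-c_0r$. Put $w_k=W(x_k,z)^{1/2}$. By Lemma~\ref{lem:fejer} and the Lipschitz property of $W^{1/2}$, there is $c_1>0$ such that
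	\begin{equation}\label{eq:wrec}
		w_{k+1}\le\bigl(w_k^2-c_1r|u_k|^2\bigr)^{1/2}+Ch\qquad\text{whenever }w_k^2\le c_1r.
	\end{equation}
	We have $w_j\le Cr$. If $r_0$ is small enough that $C^2r^2\le c_1r$, induction shows that $x_k\in\mathcal N$ and $w_k\le Cr$ for $j\le k\le j+r/h+1$. This gives the first bound. Squaring~\eqref{eq:wrec} yields
	\[
		c_1r|u_k|^2\le w_k^2-w_{k+1}^2+Chr,
	\]
	and summation gives the second.
\end{proof}

Lemma~\ref{lem:action} forces the iteration to have long intervals during which it hardly moves. The next lemma shows that such intervals are unlikely to occur at unstable points. Its proof adapts the coupling argument used by Jin et al.~\cite{Jin} for escape from saddle points.

Let $\ell\ge1$ and $\epsilon\in(0,1]$, and put $m(s)\coloneqq\lceil4\ell/s\rceil+1$. Call an index $k$ \emph{trapped} if $x_k\in\mathcal N$, the number $s=s(y_k)$ lies in $[h/\epsilon,1]$, and
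\[
	|x_i-y_k|\le\epsilon s\qquad\text{for }k\le i\le k+m(s).
\]

\begin{lemma}\label{lem:trap}
	There is a constant $\epsilon\in(0,1]$ such that, for all $\ell\ge1$, each index is trapped with probability at most $e^{-\ell}/(2\sigma)$.
\end{lemma}
\begin{proof}
	Fix $k$ and condition on all $\xi_i$ with $i\ne k$. This fixes $y_k$ and $s$, and we may suppose that $x_k\in\mathcal N$ and $s\in[h/\epsilon,1]$. The symmetric matrix $A=I-H(y_k)$ has a unit eigenvector $v$ with eigenvalue $-(1+s)$. Divide $[1+s/2,1+s]$ into $n$ intervals of length $\gamma=s/(2n)$. The interior $(a,a+\gamma)$ of one of them contains the modulus of no eigenvalue of $A$. Let $\Pi$ be the spectral projector for the eigenvalues of modulus at least $a+\gamma$, and put
	\[
		\psi(\Delta)\coloneqq|\Pi\Delta|-|(I-\Pi)\Delta|.
	\]

	Suppose that $k$ is trapped for two values of $\xi_k$ that differ by $\tau v$. The difference $\Delta_i$ of the two trajectories satisfies $\Delta_{k+1}=\tau v$. Both trajectories remain in the ball of radius $\epsilon s$ about $y_k$. So, for $k<i<k+m(s)$,
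	\[
		|\Delta_{i+1}-A\Delta_i|\le C(\epsilon s+h)|\Delta_i|\le\tfrac\gamma4|\Delta_i|,
	\]
	provided $\epsilon$ is small. It follows that
	\[
		\psi(\Delta_{i+1})\ge(a+\gamma)|\Pi\Delta_i|-a|(I-\Pi)\Delta_i|-\tfrac\gamma2|\Delta_i|\ge\bigl(a+\tfrac\gamma2\bigr)\psi(\Delta_i).
	\]
	Since $\psi(\Delta_{k+1})=|\tau|$ and $\log(1+s/2)\ge s/4$, we get
	\[
		e^\ell|\tau|\le(1+s/2)^{m(s)-1}|\tau|\le|\Delta_{k+m(s)}|\le2\epsilon.
	\]
	Thus the values of $\xi_k$ that trap $k$ meet each line parallel to $v$ in a set of diameter at most $2\epsilon e^{-\ell}$. By Fubini's theorem and~\ref{A3}, their probability is at most $M\sigma^{-n}(2\sigma)^{n-1}2\epsilon e^{-\ell}$. Decreasing $\epsilon$ so that $2^nM\epsilon\le1/2$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:confine}
	Suppose that Assumption~\ref{as:main} holds and that $\beta$ is regular. Given an integer $N\ge1$, a number $\eta\in(0,1)$ and an initial point $x_0$, put
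	\begin{equation}\label{eq:rho}
		\ell\coloneqq\log\frac{N}{\sigma\eta},\qquad\rho\coloneqq\sqrt{h\ell},\qquad d_0\coloneqq\dist(x_0,K).
	\end{equation}
	There exist $c,C>0$, depending only on $f$, $V$, $\beta$ and $M$, with the following property. If $\rho\le c$ and $d_0\le c$, then with probability at least $1-\eta$ the iterates $x_1,\dots,x_N$ are defined and
	\begin{equation}\label{eq:confine}
		\dist(x_k,K)\le C\Bigl(\rho+\min\Bigl\{d_0,\frac\ell k\Bigr\}\Bigr),\qquad1\le k\le N.
	\end{equation}
	If $x_0\in K$, then on the same event
	\begin{equation}\label{eq:Vbounds}
		V(x_k)\le Ch\ell,\qquad\sum_{i=j}^kV(x_i)\le C\bigl((k-j)h+\rho\bigr),\qquad0\le j\le k\le N.
	\end{equation}
\end{theorem}
\begin{proof}
	By~\ref{A3}, $\ell\ge1$ and $h\le\rho^2$. By Lemma~\ref{lem:trap}, the probability that some index in $\{0,\dots,N\}$ is trapped is at most $(N+1)\eta/(2N)\le\eta$. Assume that none is trapped. Decrease $r_0\le1$ so that~\eqref{eq:errorbound} and $s\le1$ hold at all points of $\Lambda$ within distance $2C_1r_0$ of $K$.

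	We first show that the distance to $K$ is halved in a controlled number of steps. For $r\le r_0$, put $s_r=c_0r/4$ and $m_r=m(s_r)$, so that $1/r\le m_r\le C\ell/r$. Let $J$ be a large integer, to be fixed below independently of $r$. For any $J$, there is $C_2\ge1$ such that $r\ge C_2\rho$ implies
	\begin{equation}\label{eq:window}
		2Jm_rh\le r,\qquad h\le\epsilon s_r.
	\end{equation}
	Suppose that $C_2\rho\le r\le r_0$, that $\dist(x_j,K)\le r$, and that $j+2Jm_r\le N$. We claim that
	\begin{equation}\label{eq:halve}
		\dist(x_{j'},K)\le r/2\qquad\text{for some }j'\in(j,j+2Jm_r].
	\end{equation}

	Split the $2Jm_r$ indices starting at $j$ into $J$ consecutive blocks of length $2m_r$. By Lemma~\ref{lem:action}, one block has $\sum_i|u_i|^2\le C_1r/J$. By~\eqref{eq:window}, this block satisfies
	\begin{equation}\label{eq:quiet}
		\sum_i\bigl(|u_i|^2+h\bigr)\le Cr/J.
	\end{equation}
	Its first half contains an index $k$ with $|u_k|^2\le C_1r/(Jm_r)\le C_1r^2/J$. Throughout the block, Lemma~\ref{lem:action} gives $|u_i|\le Cr$ and $s(y_i)\le Cr$, whence $H(y_i)B(y_i)\succeq-CrI$. Equations~\eqref{eq:yrec} and~\eqref{eq:urec} therefore yield
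	\[
		|y_{i+1}-y_i|\le C\bigl(|u_i|^2+h\bigr),\qquad|u_{i+1}|^2\le|u_i|^2+Cr\bigl(|u_i|^2+h\bigr).
	\]
	Summing from $k$ and using~\eqref{eq:quiet}, we obtain
	\begin{equation}
		|x_i-y_k|\le Cr/\sqrt J,\qquad k\le i\le k+m_r,
	\end{equation}
	where $C$ does not depend on $J$. Fix $J$ so that the right-hand side is at most $\epsilon s_r$, which is at most $r/4$. If $s(y_k)\ge s_r$, then $k$ would be trapped. Hence $s(y_k)<s_r$, and~\eqref{eq:errorbound} gives $\dist(y_k,K)\le r/4$. This proves~\eqref{eq:halve} with $j'=k+1$.

	Now start from $j_0=0$ and apply~\eqref{eq:halve} successively with the radii $r^{(i)}=\max\{2^{-i}d_0,C_2\rho\}$. This produces indices $j_0<j_1<\cdots$, and we stop when $j_i+2Jm_{r^{(i)}}>N$. Every $k\le N$ lies in one of the intervals $[j_i,j_i+2Jm_{r^{(i)}}]$, on which $\dist(x_k,K)\le C_1r^{(i)}$ by Lemma~\ref{lem:action}. If $r^{(i)}>C_2\rho$, then $r^{(i)}=2^{-i}d_0\le d_0$, and summing a geometric series gives $k\le C\ell/r^{(i)}$. This proves~\eqref{eq:confine}.

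	If $d_0=0$, then $\dist(x_k,K)\le C\rho$ for all $k\le N$, which gives the first bound in~\eqref{eq:Vbounds}. For the second, apply Lemma~\ref{lem:action} with $r=C\rho$ on at most $1+(k-j)h/r$ consecutive intervals.
\end{proof}

\begin{remark}
	For $x_0\in K$, every $C^1$ function that is constant on $\Lambda$ is thus preserved up to $O(\rho)$. The horizon enters $\rho$ only through $\log N$. If $\eta$ is fixed and $h\log(1/\sigma)\to0$, this error tends to zero for as many as $e^{o(1/h)}$ steps.
\end{remark}

\subsection{Limit Dynamics}\label{subsec:limit}
By~\eqref{eq:Vbounds}, the average of $|u_k|^2$ is $O(h)$. The quadratic term in~\eqref{eq:yrec} can therefore be as large as the drift $hF(y_k)$. In the limit it acts as a constraint force.

\begin{definition}\label{def:flow}
	A \emph{projected trajectory} is a locally absolutely continuous curve $z$ in $K$ for which there is a measurable matrix function $\Sigma$, called a \emph{multiplier}, such that for almost every $t$,
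	\begin{equation}\label{eq:flow}
		\dot z=F(z)-\tfrac12P(z)Q(z)[\Sigma],\qquad\Sigma\succeq0,\qquad B(z)\Sigma=0.
	\end{equation}
\end{definition}

The tangent cone $T_K(z)$ consists of the limits of $(z_i-z)/t_i$ with $z_i\in K$ and $t_i\downarrow0$. We call a run starting in $K$ \emph{confined} if it satisfies the hypotheses and conclusions of Theorem~\ref{thm:confine}. Well-posedness of projected systems is classical~\cite{Cornet}, but we include the short argument needed here.

\begin{theorem}\label{thm:limit}
	Suppose that Assumption~\ref{as:main} holds, that $\beta$ is regular, and that $x_0\in K$.
	\begin{enumerate}[label=(\roman*)]
		\item\label{it:wp} There is exactly one projected trajectory $z:[0,\infty)\to K$ with $z(0)=x_0$. Its multipliers are essentially bounded. For almost every $t$, $\dot z$ is the unique point of $T_K(z)$ nearest to $f(z)$, as in~\eqref{eq:pds}.
		\item\label{it:rate} Every confined run satisfies
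		\begin{equation}\label{eq:rate}
			|x_k-z(kh)|\le Ce^{Ckh}(h\ell)^{1/4},\qquad0\le k\le N.
		\end{equation}
		In particular, if $h\to0$ and $h\log(1/\sigma)\to0$, then $\max_{kh\le T}|x_k-z(kh)|\to0$ in probability for every $T>0$.
		\item\label{it:cov} Fix $T>0$ and take $N=\lceil T/h\rceil$. Every sequence of confined runs with $\rho\to0$ has a subsequence along which
		\begin{equation}\label{eq:cov}
			\sum_{k<N}u_ku_k^\top\delta_{kh}\rightharpoonup\Sigma(t)\,dt,\qquad\sum_{k<N}V(x_k)\to\frac1\beta\int_0^T\tr\Sigma(t)\,dt,
		\end{equation}
		where $\Sigma$ is a multiplier of $z$ on $[0,T]$. The first limit is weak convergence of measures. If the multiplier is unique, the whole sequence converges.
	\end{enumerate}
\end{theorem}
\begin{proof}
	\emph{Step 1: uniqueness and projection.} Let $z\in K$, $\Sigma\succeq0$ and $B(z)\Sigma=0$, and put $\nu=\frac12P(z)Q(z)[\Sigma]$. Exchange $y$ and $z$ in~\eqref{eq:secant} and sum over a spectral decomposition of $\Sigma$. Since $-B(y)\preceq s(y)I$, we obtain
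	\begin{equation}\label{eq:normal}
		2\langle\nu,y-z\rangle\le\bigl(s(y)+C|y-z|^2\bigr)\tr\Sigma,\qquad y\in\Lambda_0.
	\end{equation}
	For a small fixed $t$, Lemma~\ref{lem:inward} provides $y$ with $|y-z|\le t$ and $s(y)\le-c_0t$. Substituting it in~\eqref{eq:normal} gives
	\begin{equation}\label{eq:multbound}
		\tr\Sigma\le C|\nu|.
	\end{equation}
	Inequality~\eqref{eq:normal} also shows that $\langle\nu,v\rangle\le0$ for every $v\in T_K(z)$.

	Along a projected trajectory, both $\dot z$ and $-\dot z$ belong to $T_K(z)$ for almost every $t$, so $\langle\nu,\dot z\rangle=0$. Hence $|\dot z|^2+|\nu|^2=|F(z)|^2$, and $\dot z$, $\nu$ and $\Sigma$ are bounded by a constant. For $v\in T_K(z)\subset T_z\Lambda$,
	\[
		|f(z)-v|^2=|f(z)-\dot z|^2+2\langle\nu,\dot z-v\rangle+|\dot z-v|^2\ge|f(z)-\dot z|^2+|\dot z-v|^2,
	\]
	which is the projection property. For two projected trajectories $z$ and $z'$, inequality~\eqref{eq:normal} and the Lipschitz continuity of $F$ give $\frac d{dt}|z-z'|^2\le C|z-z'|^2$. Uniqueness on every interval $[0,T]$ follows.

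	\emph{Step 2: existence and part~\ref{it:cov}.} Take a sequence of confined runs as in~\ref{it:cov}. Such sequences exist by Theorem~\ref{thm:confine}, applied with $\sigma=h^2$ and $\eta=1/2$. From~\eqref{eq:Vbounds} and~\eqref{eq:yrec},
	\[
		\sum_{k<N}e_k\le C(1+T)\rho,\qquad|y_k-y_j|\le C\bigl(|k-j|h+\rho\bigr).
	\]
	By the Arzel\`a--Ascoli argument, a subsequence of the functions $t\mapsto y_{\lfloor t/h\rfloor}$ converges uniformly to a Lipschitz curve $z$. This curve lies in $K$ by~\eqref{eq:confine}.

	The measures in~\eqref{eq:cov} are positive semidefinite, and their trace on an interval of length $\tau$ is at most $C(\tau+\rho)$. A further subsequence therefore converges weakly to $\Sigma(t)\,dt$, with $\Sigma$ bounded and $\Sigma\succeq0$. This limit has no atoms, so we may sum~\eqref{eq:yrec} and pass to the limit:
	\[
		z(t)=x_0+\int_0^t\Bigl(F(z)-\tfrac12P(z)Q(z)[\Sigma]\Bigr)\,dt'.
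	\]
	Next, $P(y_k)u_k=0$, and summing~\eqref{eq:urec} gives $\sum_{k<N}\langle u_k,H(y_k)B(y_k)u_k\rangle\to0$. Consequently,
	\[
		\int_0^T\tr\Bigl(\bigl(P(z)+H(z)B(z)\bigr)\Sigma\Bigr)\,dt=0.
	\]
	On $K$, the matrix $P+HB$ is positive semidefinite, and by~\ref{A1} its kernel is $\ker B$. Hence $B(z)\Sigma=0$ almost everywhere, and $z$ is a projected trajectory. Since $T$ is arbitrary, Step~1 completes the proof of~\ref{it:wp}. The second limit in~\eqref{eq:cov} follows from $2\beta V(x_k)=\langle u_k,H(y_k)u_k\rangle+O(|u_k|^3)$ and $H(z)\Sigma=2\Sigma$.

	\emph{Step 3: the rate.} Put $z_k=z(kh)$ and $W_k=W(x_k,z_k)$. Lemma~\ref{lem:fejer} gives
	\begin{equation}\label{eq:rate1}
		W(\Phi(x_k),z_k)\le\bigl(1+C|u_k|^2\bigr)W_k.
	\end{equation}
	Passing from $\Phi(x_k)$ to $x_{k+1}$ changes the last two terms of~\eqref{eq:W} by $O(h\rho)$, because their gradient is $O(\rho)$ on the joining segment. Moreover,
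	\begin{align*}
		y_{k+1}&=\pi(\Phi(x_k))+hF(y_k)+O(h\rho),\\
		z_{k+1}&=z_k+hF(z_k)-\int_{kh}^{(k+1)h}\nu\,dt+O(h^2),
	\end{align*}
	and $\pi(\Phi(x_k))=y_k+O(\rho^2)$. Expanding the first term of~\eqref{eq:W}, we find
	\[
		W_{k+1}-W(\Phi(x_k),z_k)=4\Bigl\langle y_k-z_k,\ h\bigl(F(y_k)-F(z_k)\bigr)+\int_{kh}^{(k+1)h}\nu\,dt\Bigr\rangle+O(h\rho).
	\]
	On the interval of integration, $|z(t)-z_k|\le Ch$. Since $s(y_k)\le C\rho$, inequality~\eqref{eq:normal} gives $\langle\nu(t),y_k-z_k\rangle\le C(\rho+W_k)$. Together with~\eqref{eq:rate1}, this yields
	\[
		W_{k+1}\le\bigl(1+C|u_k|^2+Ch\bigr)W_k+Ch\rho.
	\]
	We have $W_0=0$ and $\sum_{j<k}|u_j|^2\le C(1+kh)$. The discrete Gronwall inequality gives $W_k\le Ce^{Ckh}\rho$, which is~\eqref{eq:rate}. For convergence in probability, take $N=\lceil T/h\rceil$ and $\eta=h$. Then $\ell\le2\log(1/\sigma)+\log(1+T)$, because $\sigma\le h^2$.
\end{proof}

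\begin{remark}\label{rem:simple}
	Suppose that the largest eigenvalue $S(y)$ of $\nabla^2V(y)$ is simple wherever $\beta S=2$, with unit eigenvector $v$. There $PQ[v,v]=\beta\nabla_\Lambda S$, where $\nabla_\Lambda$ is the gradient along $\Lambda$. The multiplier is then unique. It vanishes when $\beta S(z)<2$, and for almost every other time it is
	\begin{equation}\label{eq:simple}
		\Sigma=\frac{2\langle f,\nabla_\Lambda S\rangle}{\beta|\nabla_\Lambda S|^2}\,vv^\top,
	\end{equation}
	because $\frac d{dt}S(z)=0$ almost everywhere on a level set of $t\mapsto S(z(t))$.
\end{remark}

\subsection{Gain Selection under Euler Discretization}\label{subsec:gain}
We can now say which regular gains reproduce a given solution, and how to recognize them from the computed data alone.

\begin{corollary}\label{cor:gain}
	In the setting of Theorem~\ref{thm:limit}, let $\Lambda$ be compact and invariant under $f$, and let $x(t)$ solve~\eqref{eq:ode}. Fix $T>0$, and let $h\to0$ with $h\log(1/\sigma)\to0$. Then $\max_{kh<T}V(x_k)\to0$ in probability, and the following are equivalent:
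	\begin{enumerate}[label=(\alph*)]
		\item $\beta\|\nabla^2V(x(t))\|\le2$ for all $t\in[0,T]$;
		\item $\max_{kh<T}|x_k-x(kh)|\to0$ in probability;
		\item $\sum_{kh<T}V(x_k)\to0$ in probability.
	\end{enumerate}
\end{corollary}
\begin{proof}
	Take $N=\lceil T/h\rceil$ and $\eta=h$, so that runs are confined with probability tending to one and $\rho\to0$. The first claim follows from~\eqref{eq:Vbounds}. If (a) holds, then $x(\cdot)$ is a projected trajectory with multiplier zero, so $z=x$ on $[0,T]$. Conversely, $z=x$ implies (a), since $z$ lies in $K$. By Theorem~\ref{thm:limit}\ref{it:rate}, the identity $z=x$ is also equivalent to (b).

	If $z=x$, then $\nu=0$, and~\eqref{eq:multbound} shows that every multiplier vanishes. Thus~\eqref{eq:cov} gives (c). Finally, on a confined run,~\eqref{eq:yrec} reads $y_{k+1}=y_k+hf(y_k)+O(V(x_k)+h^2)$. Gronwall's inequality gives the a posteriori estimate
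	\begin{equation}\label{eq:aposteriori}
		|x_k-x(kh)|\le C\sqrt{V(x_k)}+Ce^{Ckh}\Bigl(h+\sum_{j<k}V(x_j)\Bigr),
	\end{equation}
	so (c) implies (b).
\end{proof}

\section{Demonstration}\label{sec:demo}
We illustrate the results with (i) periodic orbits, (ii) a system showing the role of round-off, and (iii) gradient descent. The examples are worked out analytically, and no simulations are reported.

\subsection{Periodic Orbits and the Harmonic Oscillator}
Suppose that $\Lambda$ is a single periodic orbit of $f$. This is the case for an elliptic Kepler orbit when $V$ fixes the angular momentum and the Laplace--Runge--Lenz vector, as in~\cite{CJP,BC}. Let the hypotheses of Theorem~\ref{thm:limit} hold with $K\ne\Lambda$, and put $t_*=\inf\{t\ge0:x(t)\notin K\}$. Then
\begin{equation}\label{eq:stop}
	z(t)=x(\min\{t,t_*\}).
\end{equation}
To verify this, choose $t_i\downarrow t_*$ with $s(x(t_i))>0$, together with unit top eigenvectors $v_i$ of $H(x(t_i))$ that converge to some $v$. At $z_*=x(t_*)$ we have $B(z_*)v=0$. Dividing $\langle v_i,(H(x(t_i))-H(z_*))v_i\rangle>0$ by $t_i-t_*$ and passing to the limit gives $Q(z_*)[v,v,f(z_*)]\ge0$. Regularity excludes equality, since $f(z_*)$ spans $T_{z_*}\Lambda$. A positive multiple of $vv^\top$ therefore makes the right-hand side of~\eqref{eq:flow} vanish at $z_*$, and~\eqref{eq:stop} follows by uniqueness. In the Kepler problem, the limiting body stands still, although its velocity coordinates are nonzero and its first integrals are correct.

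For an explicit case, take
\[
	\dot q=p,\qquad\dot p=-4q,\qquad V=\tfrac18(p^2+4q^2-1)^2,\qquad(q_0,p_0)=(0,1).
\]
The solution is $(q,p)=(\frac12\sin2t,\cos2t)$, and along it $S=p^2+16q^2=1+3\sin^22t$. Theorem~\ref{thm:BC} covers $\beta<1/2$. Every $\beta\in(1/2,2)$ is regular, and for these gains the limit stops when $\sin^22t=(2/\beta-1)/3$ for the first time.

For $\beta=4/5$, this happens at $t_*=\pi/8$, where $\langle f,\nabla_\Lambda S\rangle=6$ and $|\nabla_\Lambda S|^2=72/5$. Formula~\eqref{eq:simple} gives $\tr\Sigma=25/24$. Hence, for $T>\pi/8$ and in the limit of Corollary~\ref{cor:gain},
\[
	\max_{kh<T}V(x_k)\to0,\qquad\sum_{kh<T}V(x_k)\to\frac{125}{96}\Bigl(T-\frac\pi8\Bigr)
\]
in probability. For two such oscillators with $V=V_1+V_2$, both started in their stable sets, two eigenvalues remain at the threshold once both oscillators have stopped. Multiple critical eigenvalues thus arise for a relatively open set of initial points in $K$.

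\subsection{Delayed Loss of Stability}
A slow passage through a stability boundary can go unnoticed for a long time if nothing excites the unstable mode~\cite{Neishtadt,Baesens}. We use this effect to show that the logarithm in Theorem~\ref{thm:confine} is necessary. On $U=\{(w,v)\in\R^2\times\R:|w|<2\}$, let
\begin{equation}\label{eq:delay}
	V=\tfrac18(|w|^2-1)^2+\tfrac12(2+w_2)v^2,\qquad f=\Bigl(-w_2,\ w_1,\ -\frac{w_1v}{2(2+w_2)}\Bigr),
\end{equation}
with $\beta=1$ and $x_0=(1,0,0)$. Then $\langle\nabla V,f\rangle=0$, and $\Lambda$ is the unit circle in the plane $v=0$. The nonzero Hessian eigenvalues on $\Lambda$ are $1$ and $2+w_2$, so $K=\Lambda\cap\{w_2\le0\}$ and the gain is regular. By~\eqref{eq:stop}, $z(t)\equiv x_0$.

\begin{proposition}\label{prop:sharp}
	For the system~\eqref{eq:delay}, let $h$ be sufficiently small and $\sigma\le h^4$, and put
	\[
		t_\sigma\coloneqq\min\Bigl\{1,\sqrt{\tfrac12h\log(1/\sigma)}\Bigr\}.
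	\]
	For every sequence with $|\xi_k|\le\sigma$, one has $\dist(x_k,K)\ge t_\sigma/2$ at $k=\lfloor t_\sigma/h\rfloor$.
\end{proposition}
\begin{proof}
	Write $x_k=(w^k,v^k)$ and $w^\perp=(-w_2,w_1)$. As long as $|v^k|\le h$,
	\[
		w^{k+1}=w^k+h(w^k)^\perp-\tfrac12(|w^k|^2-1)w^k+O(h^2).
	\]
	The numbers $a_k=|w^k|^2-1$ then satisfy $a_0=0$ and $a_{k+1}=O(a_k^2+h^2)$, so $a_k=O(h^2)$. It follows that $w^k=(\cos kh,\sin kh)+O(h)$ for $kh\le1$. The last coordinate satisfies $|v^{k+1}|\le(1+kh+Ch)|v^k|+\sigma$. For $kh\le t_\sigma$, this gives
	\[
		|v^k|\le Ch^{-1}\sigma e^{k^2h/2}\le Ch^{-1}\sigma^{3/4}\le Ch^2.
	\]
	By induction, the condition $|v^k|\le h$ holds up to time $t_\sigma$. At $k=\lfloor t_\sigma/h\rfloor$, the distance to $K$ is therefore at least $\sin t_\sigma-Ch$. This exceeds $t_\sigma/2$ for small $h$, because $\sqrt h\le t_\sigma\le1$.
\end{proof}

Thus the order $\sqrt{h\log(1/\sigma)}$ in Theorem~\ref{thm:confine} is attained. Moreover, in this example the iterates fail to converge to the projected trajectory whenever $h\log(1/\sigma)$ stays bounded away from zero.

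\subsection{Gradient Descent at the Edge of Stability}\label{subsec:gd}
Consider perturbed gradient descent with a fixed learning rate $\beta$,
\begin{equation}
	x_{k+1}=x_k-\beta\nabla(V+\varepsilon R)(x_k)+\xi_k,
\end{equation}
where $R$ is $C^2$. For example, $V$ may be a training loss with a manifold of minimizers, and $\varepsilon R=\frac\varepsilon2|x|^2$ a weight decay. This is~\eqref{eq:scheme} with $h=\beta\varepsilon$ and $f=-\nabla R$. Under the hypotheses of Theorem~\ref{thm:limit}, as $\varepsilon\to0$ and $\varepsilon\log(1/\sigma)\to0$, the iterates converge in probability on the time scale $t=k\beta\varepsilon$ to the curve in $\Lambda$ that solves
\begin{gather*}
	\dot z=-P(z)\Bigl(\nabla R(z)+\tfrac\beta2D^3V(z)[\Sigma]\Bigr),\\
	\Sigma\succeq0,\qquad\nabla^2V(z)\preceq\tfrac2\beta I,\qquad\bigl(\tfrac2\beta I-\nabla^2V(z)\bigr)\Sigma=0.
\end{gather*}
These are the central-flow equations of~\cite{Central}, posed on the manifold of minimizers. Part~\ref{it:cov} of the theorem confirms, in the weak sense stated there, that $h\Sigma$ is the local time average of $u_ku_k^\top$. No assumption is made on the rank of $\Sigma$, on strict complementarity, or on the number of times eigenvalues reach or leave the threshold.

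\section{Conclusion}\label{sec:conclusion}
We have determined the small-step limit of the Euler feedback integrator for almost every fixed scaled gain, assuming a Morse--Bott Lyapunov function, an initial point in a compact stable set, and independent random round-off that is at most $h^2$ but not exponentially small in $1/h$. Exceeding the threshold on part of the target set does not cause divergence on bounded time intervals. The instability acts as a one-sided constraint, and the method converges to the corresponding projected flow.

This has a direct consequence for testing feedback integrators. The convergence of $\max_kV(x_k)$ to zero does not show that the gain is suitable. The sum $\sum_kV(x_k)$ gives a necessary and sufficient test in the setting of Corollary~\ref{cor:gain}, and it controls the trajectory error through~\eqref{eq:aposteriori} without any Hessian evaluation.

Several questions remain open. The distance bound is sharp in order, but we do not claim this for the exponent $1/4$ in~\eqref{eq:rate}, and our constants depend on the dimension. Actual floating-point errors are deterministic, and it would be desirable to replace~\ref{A3} by a property that they can be shown to have. Finally, initial points far from $K$, singular target sets, and higher-order discretizations of the feedback term lie outside the present analysis.

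\end{document}
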